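# Cross-Dock Trailer Scheduling with Floating Workers: The Price of Fixed Unloading Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-dock scheduling model of Ojha and Erera keeps each unloading team together until its trailer is empty. This paper determines how much delay that rule can cause, relative to a schedule in which workers change trailers freely, and how the delay falls when a few *floaters* are exempt from it. We consider a fixed terminal in continuous time, with door-dependent workloads and strictly diminishing returns to team size. The horizon is $T$ times the longest one-worker unloading time. Without floaters, the worst-case delay is $O(T^{1/2})$. This order is attained whenever there are at least two doors and two workers, teams of two are allowed, and the workers cannot fill every door. With one floater, the delay is $O(T^{1/3})$, and this order is attained with three doors and exactly enough workers for two full teams of two or more. With two floaters, the delay is bounded independently of $T$. It is also bounded if all teams stay fixed and one worker is added.

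*Key words:* cross-docking, trailer scheduling, workforce flexibility, moldable and malleable jobs, worst-case analysis

## 1. Introduction

Less-than-truckload carriers consolidate freight at cross-docks, where workers move shipments from inbound trailers to outbound trailers that have departure deadlines. A terminal manager decides where and when each inbound trailer is unloaded, and by how many workers. A larger team finishes sooner, although each additional worker contributes less than the previous one. The door also matters, because it determines how far the shipments travel.

Ojha and Erera model these decisions as the cross-dock trailer scheduling problem with workforce constraints (XDTS-W) and solve it exactly by dynamic discretization discovery. Following Tadumadze et al. (2019), they keep a team on its trailer from start to finish, on the grounds that this is simpler to operate. The rule has a cost. A worker can pass from one busy door to another only if both doors are between trailers at the same moment. Otherwise the worker or the door must wait.

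We ask whether these waits can accumulate even in an optimal schedule and, if so, how many workers must be exempted to stop them. We call an exempt worker a *floater*. The terminal is held fixed, and time is measured in units of the longest one-worker unloading time. Under the assumptions of Section 3.1, our contributions are the following.

1. We show that fixed teams delay trailers by $O(T^{1/2})$ over a horizon $T$. This order is exact, already with a single loading door, whenever there are at least two doors and two workers, teams of two are allowed, and the workers cannot fill every door.
2. We show that one floater reduces the delay to $O(T^{1/3})$. This order is exact for three doors and two full teams of at least two workers each.
3. We show that two floaters reduce the delay to a constant that depends only on the terminal. Thus two is the smallest number of floaters that gives bounded delay on every terminal.
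4. We identify two cases in which fixed teams have bounded delay. The first is when one worker is added. The second is when workloads do not depend on the door and there is at least one worker per door.

Section 2 reviews related work, and Section 3 defines the model. Section 4 constructs the schedules behind the upper bounds. Section 5 gives the matching instances, Section 6 treats door-independent workloads, and Section 7 concludes. All proofs are in the Appendix.

## 2. Literature Review

**Trailer and Workforce Scheduling.** Tadumadze et al. (2019) choose a team size for each trailer together with its unloading interval. Corsten, Becker, and Salewski (2020) compare workforce coordination policies in an integrated model. Ojha and Erera let the unloading time depend on the door as well as on the team. These studies develop formulations and test them computationally. We know of no earlier worst-case analysis of the fixed-team rule.

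**Moldable and Malleable Jobs.** A trailer with a fixed team is a moldable job, and one whose team may change is a malleable job. Błażewicz et al. (2006) study the makespan of malleable jobs with concave speedup. Grigoriev, Sviridenko, and Uetz (2007) give a constant-factor makespan approximation for unrelated machines that share a speed-up resource. Blue, Im, and Lindermayr (2026) obtain constant competitive ratios for malleable jobs with few preemptions. Constant-factor guarantees allow an error proportional to the horizon, whereas deadline violations call for additive bounds.

**Following a Fluid Schedule.** Bertsimas and Gamarnik (1999) round a fluid job shop schedule in frames and lose a square-root term. Our upper bound for fixed teams combines that idea with the wrap-around rule of McNaughton (1959). For job shops with fixed job types, Bertsimas and Sethuraman (2002) reduced the loss to a constant. Theorem 3 shows that no such improvement exists for fixed teams. Devi and Anderson (2008) prove bounded tardiness for recurrent jobs that each use one processor. Our backlog counting is in the spirit of their argument and of greedy cup emptying (Kuszmaul 2020). Teams add the need to synchronize two doors.

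**Collaboration and Limited Flexibility.** Gurvich and Van Mieghem (2015, 2018) show that synchronizing collaborating resources forces idleness and can reduce the capacity of a processing network. The principle that a little flexibility gives most of the benefit of full flexibility is due to Jordan and Graves (1995). Sennott, Van Oyen, and Iravani (2006) study a floating worker on a line of specialists. To our knowledge, the dependence of the delay exponent on the number of floaters is new.

## 3. Cross-dock Trailer Scheduling with Floating Workers

### 3.1. Problem Description

A *terminal* consists of unloading doors $U$, a workforce of size $Q$, a largest team size $\mu$, and an exponent $\kappa>1$. A team of $m\in\{0,\dots,\mu\}$ workers has speed $f(m)=m^{1/\kappa}$. The marginal speeds $g_m=f(m)-f(m-1)$ satisfy
$$1=g_1>g_2>\dots>g_\mu>0 .$$

An *instance* is a finite set of trailers. Trailer $i$ arrives at time $r_i\ge0$ and has workload $w_{iu}\in(0,1]$ at door $u$. A fixed team of $m$ workers therefore needs time $w_{iu}/f(m)$. This is the processing time of Ojha and Erera, except that we do not round it and time is continuous. As in their model, all data are known in advance and workers move between doors instantly.

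A *flexible schedule* gives each trailer a door $u_i$, an interval $[S_i,C_i)$ with $S_i\ge r_i$, and a team size $m_i(t)\in\{0,\dots,\mu\}$ that changes finitely often, such that
$$\int_{S_i}^{C_i} f(m_i(t))\,dt=w_{iu_i}.$$
Intervals at the same door are disjoint, and at most $Q$ workers are busy at any time. The *horizon* is $\max_i C_i$.

For $k\le Q$, a flexible schedule is a *$k$-floater schedule* if each team size can be written as $m_i(t)=m_i^{\rm reg}+m_i^{\rm fl}(t)$ with nonnegative integer terms. Here the *regular* part $m_i^{\rm reg}$ is constant. At any time, the regular parts of the docked trailers must sum to at most $Q-k$, and the floating parts to at most $k$. The $0$-floater schedules, or *fixed-team schedules*, are the solutions of XDTS-W.

Given a flexible *reference* schedule, the *delay* of another schedule with completion times $C_i'$ is $\max_i(C_i'-C_i)$. Define
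$$\Pi_k(T)=\sup_{\substack{\text{instances and reference}\\ \text{schedules of horizon}\ \le T}}\ \ \inf_{k\text{-floater schedules}}\ \ \max_i\,(C_i'-C_i).$$
The infimum allows any door assignment and any unloading order.

In XDTS-W, trailers carry freight for a set $L$ of loading doors, each with a deadline. The *violation* at a loading door is the amount by which the last trailer with freight for it misses that deadline. The objective is the sum of the violations. A delay of $\Delta\geq 0$ raises each violation by at most $\Delta$.

Throughout, constants and asymptotic notation may depend on the terminal but not on the instance.

### 3.2. A Slot Formulation

Fix a reference schedule. A *slot* is a pair $s=(u,m)$ with $u\in U$ and $1\le m\le\mu$. Set $y_s(t)=1$ if the reference has at least $m$ workers at door $u$ at time $t$, and $y_s(t)=0$ otherwise. We say that $s$ receives *demand* at rate $y_s(t)$.

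A *plan* assigns workers to distinct slots over time, with finitely many changes in any bounded interval. Let $x_s(t)$ indicate that $s$ is being served. Each slot serves its demand in order of generation, and its *backlog*
$$\beta_s(t)=\int_0^t\big(y_s(t')-x_s(t')\big)\,dt'$$
must stay nonnegative. The *progress* of door $u$ is
$$P_u(t)=\sum_{m=1}^{\mu}g_m\int_0^t x_{(u,m)}(t')\,dt' .$$
The *boundaries* of door $u$ are the partial sums, including $0$, of the workloads of its trailers in the reference order. Consecutive boundaries are at most $1$ apart.

**Lemma 1** *A plan that serves all demand yields a schedule with the reference doors and order, which never has more workers at a door than the plan has. If all demand generated by time $C_i$ is served by time $t$, then trailer $i$ is completed by time $t$. If the plan has $Q$ workers, and all but $k$ of them join or leave a door only when its progress is at a boundary, then the result is a $k$-floater schedule.*

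*Proof* See Appendix 8.1.

## 4. Solution Methodology

Section 4.1 constructs fixed-team schedules by reserving workers slightly longer than they are needed. Section 4.2 shows how floaters let a regular worker change doors without waiting. Section 4.3 combines these handovers into a dispatch algorithm.

### 4.1. Constructing Fixed-Team Schedules

**Lemma 2** *Every flexible schedule can be converted into one with constant teams, the same doors, and no later completion times, possibly using more workers. The new team size at door $u$ at time $t$ is at most the largest original team size at $u$ during $[t-1,t+1]$.*

*Proof* See Appendix 8.2.

A change of staffing thus wastes a bounded amount of worker time. Replaying the reference in long frames makes changes rare, but it also makes trailers wait for their frame. Balancing the two effects gives a square root. Additional workers can absorb the waste altogether.

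**Theorem 1** *(a) With $\gamma=4\mu|U|/Q$, every terminal satisfies $\Pi_0(T)\le 2\sqrt{2\gamma T}+\gamma$.*

*(b) For every integer $1\le e\le\mu|U|$ and every reference schedule with $Q$ workers, there is a fixed-team schedule with $Q+e$ workers and delay at most $18\mu|U|/e$.*

*Proof* See Appendix 8.3.

### 4.2. Handing Over a Regular Worker

Let $Q\ge2$ and $k\in\{1,2\}$. Add $Q$ artificial doors, each with an endless supply of trailers of workload $1$. Whenever workers are idle in the reference, place them at distinct artificial doors. There are now $N=\mu(|U|+Q)$ slots, and exactly $Q$ of them receive demand at every time $t\ge0$.

One floater is the *rover*. The other $Q-1$ workers are *stationed* on a set $A$ of slots. When $k=2$, one stationed worker is also a floater and is called the *relief*. A *handover* replaces a slot $a\in A$ by a slot $b\notin A$.

A floater who divides time between two slots steers the progress of two doors through a two-dimensional region. If that region contains a unit square, both doors can be brought to boundaries at the same instant. To quantify this, let $\mathcal V$ be the finite set of vectors in $\mathbb R^2$ whose coordinates have the form $\sum_m\epsilon_mg_m$ with $\epsilon_m\in\{-1,0,1\}$. Fix $\theta\ge1/g_\mu$ so large that
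$$\{\alpha v+\alpha'v':0\le\alpha,\alpha'\le\theta\}$$
contains a closed axis-parallel unit square for all linearly independent $v,v'\in\mathcal V$.

A handover with two floaters may include *quiet time*. During quiet time, the served slots are exactly those receiving demand, and no other slot has backlog. All backlogs are then constant.

**Lemma 3** *Suppose that every slot of $A\cup\{b\}$ has backlog at least $2\theta$. The following handovers exist. In each, regular workers join and leave doors only at boundaries.*

1. *For $k=1$, a handover that takes time at most $2\theta$ and causes at most $\theta$ idle worker time.*
2. *For $k=1$, if a slot outside $A\cup\{b\}$ also has backlog at least $2\theta$, a handover that takes time at most $2\theta$ and causes no idle time.*
3. *For $k=2$, a handover that takes time at most $2\theta$ apart from quiet time, causes no idle time, and leaves the relief on $b$. Its quiet time may be infinite.*

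*Every slot of $A\setminus\{a\}$ is served throughout, except that in the third handover the relief's original slot may be unserved for time at most $\theta$.*

*Proof* See Appendix 8.4.

### 4.3. Floater Dispatch Algorithm

The algorithm takes $\lambda\ge1$ *check times*. The *stamp* of demand generated at time $t$ is the first check time at or after $t$, or $\infty$ if there is none. Set $K=\lceil\sqrt\lambda\,\rceil$ if $k=1$ and $K=1$ if $k=2$, and let
$$H=4Q\theta,\qquad E=(NK+K+3)H,\qquad t_0=(Q-1)E+2NH .$$

The stationed workers follow the largest backlogs, while the rover clears old demand. With one floater, a handover may waste time when only $Q$ slots have substantial backlog, so the algorithm rations such handovers.

**Algorithm 1: Floater Dispatch**

Serve nothing before $t_0$. At time $t_0$, let $A$ be the $Q-1$ slots with the largest backlogs. Then repeat the following *round*.

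1. **Classify.** Let $Z$ be the $Q$ slots with the largest backlogs, and let $A^*\subset Z$ be the largest $Q-1$ of them. The round is *tight* if $k=1$ and every slot outside $Z$ has backlog below $H$. A tight round is a *sweep* if the smallest stamp in the backlog is at most the current time and no unserved demand with that stamp lies in $Z$.
2. **Update.** If the round is not tight, turn $A$ into $A^*$ by handovers of type 2 (for $k=1$) or type 3 (for $k=2$). If the round is sweep number $K,2K,3K,\dots$, do so by handovers of type 1. Otherwise leave $A$ unchanged.
3. **Serve.** For time $H/2$, the stationed workers serve $A$. In a tight round that is not a sweep, the rover serves the slot in $Z\setminus A$. In any other round, the rover serves the demand waiting outside $A$ at the start of this step, in order of stamp, with ties broken by slot.

**Theorem 2** *For every terminal with $Q\ge2$ there is a constant $\Gamma$ with the following property. Algorithm 1 yields a $k$-floater schedule in which, for each check time $\tau$, all trailers with $C_i\le\tau$ are completed by*
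$$\tau+\Gamma\sqrt\lambda\quad\text{if }k=1,\qquad\qquad \tau+\Gamma\quad\text{if }k=2 .$$
*Consequently $\Pi_1(T)=O(T^{1/3})$ and $\Pi_2(T)=O(1)$. With one floater, it is also possible to raise no violation by more than $\Gamma\sqrt{|L|}$.*

*Proof* See Appendix 8.5.

## 5. Worst-Case Instances

### 5.1. Description of Instances

Both lower bounds use the same device. Each door $u$ has a weight $\omega_u>0$ that depends only on the terminal. Each trailer has a *home* door $h$, a workload $w\le 2f(\mu)$ there, and a *value* $\omega_hw$. Its workload at any other door $u$ is $2\omega_hw/\omega_u$. A team of $m$ workers at door $u$ thus earns value at rate $\omega_uf(m)$ on a home trailer, and at half that rate on any other. All workloads are bounded by a constant, so a change of time unit restores $w_{iu}\le1$ without affecting any order of growth.

Let $R$ be the maximum of $\sum_u\omega_uf(m_u)$ over all feasible staffings. A time is *efficient* if value is earned at rate $R$. This requires a maximizing staffing and a home trailer at every staffed door.

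Call an instance *saturated on $[0,T]$* if it has a reference schedule of horizon $T$ that is efficient throughout, and each trailer arrives exactly when that reference starts it.

**Lemma 4** *Suppose that a schedule for such an instance ends by $T+\Delta$, where $\Delta\ge1$. Then it has $O(\Delta)$ inefficient time in $[0,T]$. Moreover, in any subinterval of $[0,T]$, the value it earns on trailers with a given home differs from that of the reference by $O(\Delta)$.*

*Proof* See Appendix 8.6.

### 5.2. Instances for Fixed Teams

In the first family, two doors share a worker. In one of the two staffings, their trailers take times $1$ and $1+\eta$, where $\eta$ is of order $T^{-1/2}$. The doors drift apart too slowly to realign before the worker is needed elsewhere, so the drift must be paid for in waiting.

**Theorem 3** *Let $|U|\ge2$, $\mu\ge2$ and $2\le Q<\mu|U|$. For all large $T$ there is an instance with one loading door in which a flexible schedule of horizon at most $T$ has no violation, while every fixed-team schedule has violation $\Omega(\sqrt T)$. Hence $\Pi_0(T)=\Theta(\sqrt T)$.*

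*Proof* See Appendix 8.7.

### 5.3. Instances for One Floater

In the second family, two fully staffed doors take turns lending a worker to a third door that has very little work. The floater must therefore move between the two, in exchange for a regular worker. The third door has too little work to let the floater align them.

**Theorem 4** *Let $|U|=3$, $\mu\ge2$ and $Q=2\mu$. For all large $T$ there is an instance with $|L|=\Theta(T^{2/3})$ in which a flexible schedule of horizon at most $T$ has no violation, while every $1$-floater schedule has violation $\Omega(T^{1/3})=\Omega(\sqrt{|L|})$ at some loading door.*

*Proof* See Appendix 8.8.

On these three-door terminals, Theorems 1–4 give
$$\Pi_0(T)=\Theta(T^{1/2}),\qquad \Pi_1(T)=\Theta(T^{1/3}),\qquad \Pi_2(T)=O(1).$$
One such terminal has $\mu=3$, $\kappa=1.25$ and $Q=2|U|$, which are the workforce parameters used by Ojha and Erera.

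## 6. Door-Independent Workloads

In the instances of Tadumadze et al. (2019), unloading times do not depend on the door. Trailers can then be sent to the workers, and no handover is needed.

**Theorem 5** *If $w_{iu}$ does not depend on $u$ and $Q\ge|U|$, then every reference schedule admits a fixed-team schedule with delay at most $3$.*

*Proof* See Appendix 8.9.

A slight dependence on the door destroys this bound. The proofs for Section 5 remain valid when the factor $2$ for a wrong door is replaced by any constant above $1$. For $|U|=2$ and $Q=3$, the construction for Theorem 3 with $p=1$ and $q=2$ has equal door weights. The square-root delay therefore occurs even if each trailer's two workloads differ by only one percent.

## 7. Conclusion and Future Directions

With door-dependent workloads, the fixed-team rule can cause a delay that grows as the square root of the horizon. One floater lowers the worst case to the cube root, and two floaters make it bounded. One additional regular worker also makes it bounded.

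These are worst-case statements. The constant $\Gamma$ is large, and we make no claim about the size of the effect in a typical sort. Three questions remain open. The first is whether the delay with two floaters, or with one additional worker, can be bounded independently of the number of doors. The second is which terminals beyond those of Theorem 4 need a second floater. The third is what floaters can achieve when workloads are uncertain, since our handovers use exact workloads.

## References

Bertsimas D, Gamarnik D, 1999 Asymptotically optimal algorithms for job shop scheduling and packet routing. *Journal of Algorithms* 33(2):296–318.

Bertsimas D, Sethuraman J, 2002 From fluid relaxations to practical algorithms for job shop scheduling: the makespan objective. *Mathematical Programming* 92(1):61–102.

Błażewicz J, Kovalyov MY, Machowiak M, Trystram D, Węglarz J, 2006 Preemptable malleable task scheduling problem. *IEEE Transactions on Computers* 55(4):486–490.

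Blue M, Im S, Lindermayr A, 2026 Learning-augmented online scheduling with parsimonious preemption. arXiv:2605.23255.

Corsten H, Becker F, Salewski H, 2020 Integrating truck and workforce scheduling in a cross-dock: analysis of different workforce coordination policies. *Journal of Business Economics* 90(2):207–237.

Devi UC, Anderson JH, 2008 Tardiness bounds under global EDF scheduling on a multiprocessor. *Real-Time Systems* 38(2):133–189.

Grigoriev A, Sviridenko M, Uetz M, 2007 Machine scheduling with resource dependent processing times. *Mathematical Programming* 110(1):209–228.

Gurvich I, Van Mieghem JA, 2015 Collaboration and multitasking in networks: architectures, bottlenecks, and capacity. *Manufacturing & Service Operations Management* 17(1):16–33.

Gurvich I, Van Mieghem JA, 2018 Collaboration and multitasking in networks: prioritization and achievable capacity. *Management Science* 64(5):2390–2406.

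Jordan WC, Graves SC, 1995 Principles on the benefits of manufacturing process flexibility. *Management Science* 41(4):577–594.

Kuszmaul W, 2020 Achieving optimal backlog in the vanilla multi-processor cup game. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

McNaughton R, 1959 Scheduling with deadlines and loss functions. *Management Science* 6(1):1–12.

Ojha R, Erera A, Cross-dock trailer scheduling with workforce constraints: a dynamic discretization discovery approach. Manuscript, Georgia Institute of Technology.

Sennott LI, Van Oyen MP, Iravani SMR, 2006 Optimal dynamic assignment of a flexible worker on an open production line with specialists. *European Journal of Operational Research* 170(2):541–566.

Tadumadze G, Boysen N, Emde S, Weidinger F, 2019 Integrated truck and workforce scheduling to accelerate the unloading of trucks. *European Journal of Operational Research* 278(1):343–362.

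## 8. Appendix

### 8.1. Proof of Lemma 1

Let trailer $i$ correspond to the progress range $[\pi,\pi+w]$ at door $u$. Start it at the last time $S_i'$ at which $P_u=\pi$. Until it is finished, give it the workers that the plan has at $u$.

The sum of any $m$ distinct marginal speeds is at most $f(m)$. The trailer therefore finishes no later than the first time at which $P_u=\pi+w$, and it does not overlap its successor.

Backlogs are nonnegative, so $P_u(t)$ never exceeds the work done at $u$ by the reference up to time $t$. Hence $S_i'\ge S_i\ge r_i$. Once the demand generated by $C_i$ has been served, $P_u\ge\pi+w$, which gives the completion bound.

Finally, $P_u$ is not at a boundary in the interior of the new unloading interval. Workers who join and leave only at boundaries thus form a constant part of the team. □

### 8.2. Proof of Lemma 2

Let $m$ be the largest team used on trailer $i$, attained at time $t_i$. The duration $w_{iu_i}/f(m)$ is at most $C_i-S_i$ and at most $1$. Unload the trailer with $m$ workers in a subinterval of $[S_i,C_i)$ that has this length and contains $t_i$. Every time in that subinterval is within $1$ of $t_i$. □

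### 8.3. Proof of Theorem 1

A *reservation* for $Q'$ workers gives each slot a finite union of intervals, with at most $Q'$ slots reserved at any time. Time $t$ is *usable* for a slot if all of $[t-1,t+1]$ is reserved for it. Suppose that a plan serves slots only at usable times. Any slot served within distance $1$ of $t$ is then reserved at $t$. Lemmas 1 and 2 therefore give a fixed-team schedule with $Q'$ workers.

We use McNaughton's rule in the following form. Amounts that are each at most $\Lambda$ and sum to at most $Q'\Lambda$ can be reserved for $Q'$ workers in a frame of length $\Lambda$, with at most two disjoint intervals per slot. At most $4$ units of each amount are unusable.

**(a)** If $Q\ge\mu|U|$, Lemma 2 gives delay at most $0$. Otherwise $\gamma>4$. Split $[0,T]$ into $J=\lceil\sqrt{2T/\gamma}\,\rceil$ blocks of length $\Lambda=T/J$, and let $y_{sj}$ be the demand of slot $s$ in block $j$. Starting at time $\Lambda$, lay out $J$ consecutive frames of length $\Lambda+\gamma$.

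In frame $j$, reserve $y_{sj}+4$ for slot $s$. Each amount is at most $\Lambda+\gamma$, and their sum is at most $Q\Lambda+4\mu|U|=Q(\Lambda+\gamma)$. Frame $j$ begins no earlier than the end of block $j$, so it can serve all demand of that block. It ends at most
$$2\Lambda+J\gamma\le2\sqrt{2\gamma T}+\gamma$$
after the block begins.

**(b)** Let $\Lambda=6\mu|U|/e\ge6$. Block $j$ is $[(j-1)\Lambda,j\Lambda)$ and frame $j$ is $[j\Lambda,(j+1)\Lambda)$. In frame $j$, reserve $\min\{\Lambda,y_{sj}+6\}$ for slot $s$. These amounts sum to at most $(Q+e)\Lambda$. At the usable times of frame $j$, serve any remaining demand of blocks $1,\dots,j$.

Fix $s$ and $h\le j$. We claim that frames $h,\dots,j+1$ contain usable time at least $y_{sh}+\dots+y_{sj}$. A frame that is not fully reserved supplies its own block's demand plus $2$. A maximal run of fully reserved frames in this range supplies its length minus at most $2$. Each such run is either followed in the range by a frame of the first kind, or contains frame $j+1$, whose length is surplus. The claim follows.

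Now let $h\le j+1$ be the last frame at whose start all demand of $s$ from blocks before $h$ has been served. If demand from blocks up to $j$ survived frame $j+1$, then $h\le j$, and all usable time in frames $h,\dots,j+1$ would have been spent on blocks $h,\dots,j$. This contradicts the claim. All demand is thus served within $3\Lambda$ of its generation. □

### 8.4. Proof of Lemma 3

Given an ordered pair of distinct doors, let $v(s)\in\mathbb R^2$ be the rate at which serving slot $s$ advances them. For a set $X$ of slots, let $v(X)=\sum_{s\in X}v(s)$. We use two observations.

First, let $s$ belong to the second door and let $s'\ne s$. Since the $g_m$ are distinct, $v(s)-v(s')$ is nonzero, and the product of its coordinates is at most $0$. It is therefore linearly independent of any vector with two positive coordinates.

Second, if the progress pairs attainable with nonnegative backlogs include a unit square, then they include a pair of boundaries.

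**Types 1 and 2.** If $a$ and $b$ belong to the same door, the worker changes slots at once. Assume otherwise.

For type 1, the rover serves $b$. The door of $a$ advances at rate at least $g_\mu$ and reaches a boundary within time $\theta$. The worker on $a$ leaves at that moment. It then waits at most $\theta$ for the door of $b$ to reach a boundary, and takes over $b$.

For type 2, let $c$ be the additional slot, and consider the doors of $a$ and $b$. The rover serves $b$ for time $\alpha\le\theta$ and then $c$ for time $\alpha'\le\theta$. Backlogs stay nonnegative, and the two doors advance by
$$\alpha\,v(A\cup\{b\})+\alpha'\,v(A\cup\{c\}).$$
The first vector has positive coordinates, and the two vectors differ by $v(b)-v(c)$, so they are independent. By the choice of $\theta$, some $\alpha,\alpha'$ bring both doors to boundaries. The worker then moves from $a$ to $b$.

**Type 3.** Let $c$ be the relief's slot. If $c=a$, the relief moves to $b$ at once. If $c\ne a$ belongs to the door of $a$, the regular worker on $a$ changes to $c$ and the relief moves to $b$.

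Otherwise consider the doors of $a$ and $c$. Call a time *active* if some slot outside $A\cup\{b\}$ has backlog or is receiving demand. The first stage of the handover lasts until $\theta$ units of active time have passed.

- At active times, the rover serves the lowest-numbered such slot. The relief serves $b$ during the first $\alpha\le\theta$ units of active time and serves $c$ during the rest.
- At other times, the two floaters serve $b$ and $c$. These times are quiet, since exactly $Q$ slots receive demand.

While the reference staffing is constant, the rover changes slots only when it empties one, so it makes finitely many changes. The active times, the rover's choices, and the length of the stage do not depend on $\alpha$. If the stage never ends, take $\alpha=0$.

In the second stage, the floaters serve $b$ and $c$ for time $\alpha'\le\theta$. The backlogs in $A\cup\{b\}$ fall by at most $2\theta$ in all. The final progress pair is a fixed vector plus
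$$\alpha\,\big(v(b)-v(c)\big)+\alpha'\,v(A\cup\{b\}).$$
These two directions are independent, so some $\alpha,\alpha'$ bring both doors to boundaries. The regular worker then moves from $a$ to $c$, and the relief takes $b$. □

### 8.5. Proof of Theorem 2

A round has at most $Q-1$ handovers. Apart from quiet time, its update step lasts less than $H/2$ and the whole round lasts at most $H$. Each backlog therefore changes by at most $H$ in a round.

**Invariants.** We prove by induction that at the start of every round:

- (I1) every slot of $A$ has backlog at least $H$;
- (I2) every slot has backlog at most $t_0+E$;
- (I3) every slot of $Z$ has backlog at least $2H$.

These conditions make the round executable. A slot that starts with backlog at least $H$ keeps at least $H/2\ge2\theta$ during the update. If $k=1$ and the round is not tight, there are at least $Q+1$ such slots, so handovers of type 2 are available. In a tight round, (I1) gives $A\subset Z$. In the serving step, some slot of $Z\setminus A$ has enough backlog to occupy the rover. Note also that every round ends with $A\subset Z$.

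Assume that the invariants held in all earlier rounds. We first bound the idle time so far. In a sweep, all demand with the smallest stamp has already been generated. It lies outside $Z$ and totals less than $NH$. The rover serves all of it or $H/2$ units of it. There are thus at most $2N$ sweeps per check time, and at most $2N\lambda/K\le2NK$ updates in tight rounds. Each of these uses at most one handover, because $A,A^*\subset Z$. The total idle time since $t_0$ is at most $2NK\theta$.

The total backlog equals $Qt_0$ plus this idle time. With $t_1=t_0+NKH$, we obtain
$$Qt_0\le\sum_s\beta_s\le Qt_1. \tag{1}$$

For (I2), suppose that $\beta_s>t_1$. Consider the last round that started with $\beta_s\le t_1$, which exists because $\beta_s(t_0)\le t_0$. It ended with $\beta_s\le t_1+H$. By (1), slot $s$ belongs to $A^*$ in every later round. Its backlog grows at rate at most $1$, and only while it is unserved. The later rounds contribute as follows.

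- Before the first of them with an update, all rounds are tight. Slot $s$ is unserved only in sweeps, of which there are fewer than $K$. These add at most $KH$.
- The first round with an update adds at most $H$.
- Afterwards $s$ stays in $A$. It can be unserved only in a handover in which it is the relief's slot, and it then receives a regular worker. This adds at most $\theta\le H$.

Hence $\beta_s\le t_1+(K+3)H=t_0+E$.

For (I3), let $\beta$ be the $Q$-th largest backlog. By (1) and (I2),
$$Qt_0\le(Q-1)(t_0+E)+N\beta,$$
so $\beta\ge2H$. Finally, (I1) follows from (I3) in the first round. In later rounds it follows from (I3) for the previous round, which ended with $A\subset Z$.

**Delay.** Fix a check time $\tau$ and call demand with stamp at most $\tau$ *old*. At time $\tau'=\max\{\tau,t_0\}$, all old demand has been generated, and at most $G=Qt_1$ of it remains.

Consider a completed round that starts at or after $\tau'$ with old demand remaining. It either serves $H/2$ units of old demand or exhausts the old demand of some slot. When the rover serves by stamp, this holds because old demand has priority both inside and outside $A$. In a tight round that is not a sweep, it holds because $Z$ contains old demand and all of $Z$ is served. There are therefore at most $2G/H+N$ such rounds.

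While old demand remains, quiet time serves it at rate at least $1$, so this quiet time totals at most $G$. Allowing for a partial round at each end, all old demand is served by
$$\tau'+G+(2G/H+N+2)H=\tau+O(K).$$
Later demand of the real doors is also served in finite time. To ensure this, run the algorithm with the reference horizon as one more check time, which changes only the constant. Lemma 1, applied to the real doors, gives the stated completion times.

**Consequences.** For $k=2$, use all the $C_i$ as check times. For $k=1$, use the first $\lceil T^{2/3}\rceil$ multiples of $T^{1/3}$, which gives delay $O(T^{1/3})$. For the last statement, use one check time per loading door, namely the time at which the reference completes the last trailer with freight for it. □

### 8.6. Proof of Lemma 4

The total value is $RT$, and at most $R(T+\Delta-t)$ of it is earned after time $t$. The schedule therefore earns at least $Rt-R\Delta$ by each time $t\le T$. Only finitely many earning rates are possible, so at inefficient times the rate falls short of $R$ by a positive constant. Taking $t=T$ proves the first claim.

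Because of the arrival times, the value earned by time $t$ on trailers with a given home exceeds that of the reference by at most the value of one trailer. The reference values sum to $Rt$ over all homes. The shortfall for any one home is thus at most $R\Delta+O(1)$. Applying both bounds at the two ends of an interval proves the second claim. □

### 8.7. Proof of Theorem 3

**The instance.** Write $Q=p+q+\mu j$ with $1\le p\le\mu-1$, $1\le q\le\mu$ and $0\le j\le|U|-2$. This is possible with $j=\min\{|U|-2,\lfloor(Q-2)/\mu\rfloor\}$. Set $\omega_1=1/g_{p+1}$ and $\omega_2=1/g_q$. Give $j$ further doors weight $2/g_\mu$, and give the rest weight $1/2$.

Exactly $Q-1$ slots $(u,m)$ have $\omega_ug_m>1$, and exactly two have $\omega_ug_m=1$. There are thus two maximizing staffings. They differ only at doors 1 and 2, which have $(p,q)$ workers in *mode I* and $(p+1,q-1)$ in *mode II*.

Let $n$ be a large even integer, $T=3n^2$ and $\eta=1/(6n)$. It suffices to treat these horizons. The reference alternates between the modes after each unit of time. Its trailers have home workload $f(p)$ at door 1, $(1+\eta)f(q)$ at door 2, and $1$ at the other staffed doors. The last trailer at each door is cut to the work done by time $T$. Arrival times equal reference start times, so the instance is saturated. The single loading door has deadline $T$.

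**A nearly efficient window.** Suppose that a fixed-team schedule ends by $T+\xi n$, where $\xi>0$ is a sufficiently small constant. Fix a positive constant $\delta<1/36$ that is smaller than the duration of any uncut trailer, at any door and with any team.

Split $[0,T]$ into $n$ windows of length $3n$. At most $2|U|$ of them meet the unloading interval of a cut trailer. By Lemma 4, one of the others has less than $\delta$ inefficient time. Fix that window.

In each third of the window, the reference spends time $n/2$ in each mode. Door 1 earns value at different rates in the two modes. By Lemma 4, the fixed-team schedule therefore spends efficient time at least $n/3$ in each mode in each third.

Every trailer unloaded inside the window contains an efficient time. At door 1, it is therefore a home trailer, and it is either *slow*, with $p$ workers and duration $1$, or *fast*, with $p+1$ workers. Durations are bounded, so the first and last thirds each contain a whole fast trailer.

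**The drift.** Consider a maximal run of $\nu$ slow trailers at door 1 that lies between two fast trailers in the window. Let $X$ be the union of their intervals, so $|X|=\nu\le3n$. Let $J$ be the interval from the start of the preceding fast trailer to the end of the following one.

Let $X'$ be the union of the intervals of those home trailers at door 2 that have $q$ workers and meet $X$. Then $|X'|=\nu'(1+\eta)$ for some integer $\nu'$. None of these trailers covers either fast trailer, because a fast trailer contains a time in mode II. Hence $X'\subset J$.

An efficient time in $X\cup X'$ is in mode I, and so lies in both sets. The symmetric difference of $X$ and $X'$ is thus inefficient. Its measure is at least
$$|\nu-\nu'(1+\eta)|\ge\nu\eta .$$
This inequality is immediate if $\nu'\ge\nu$. If $\nu'<\nu$, the left side is at least $1-\nu\eta$, and $\nu\eta\le1/2$.

These runs cover all mode I time in the middle third, so their lengths sum to at least $n/3$. Each time belongs to at most two of the intervals $J$. The window therefore has inefficient time at least $\eta n/6=1/36>\delta$, a contradiction.

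Every fixed-team schedule thus has violation, and hence delay, above $\xi n=\Omega(\sqrt T)$. Theorem 1 gives the matching upper bound. □

### 8.8. Proof of Theorem 4

**The instance.** Set $\omega_1=\omega_2=1/g_\mu$ and $\omega_3=1$. The maximizing staffings are
$$(\mu,\mu,0),\qquad(\mu-1,\mu,1),\qquad(\mu,\mu-1,1).$$
An efficient time with the first staffing is *normal*. At an efficient time with the second or third, door 1 or door 2, respectively, *lends* a worker.

The *size* of a trailer with home 1 or 2 is its home workload divided by $f(\mu)$. Doors 1 and 2 process size at rate $1$ with a full team and at rate $1-\sigma$ while lending, where $\sigma=g_\mu/f(\mu)<1/2$.

Let $\varepsilon=1/100$, let $n$ be a large integer, and let $T=4n^3$. Divide $[0,T]$ into $4n^2$ *stages* of length $n$. Group these into $2n$ *epochs* of $2n$ stages each. The reference is as follows.

- At the midpoint of every stage, one worker starts a *small* trailer of workload $\varepsilon$ at door 3. Door 1 lends this worker in the first half of each epoch, and door 2 lends it in the second half.
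- Doors 1 and 2 work continuously on trailers of size $1$, with two exceptions. The last trailer at each door is cut at time $T$. The first trailer to start at door 1 at or after the midpoint of stage $j$ is *marker* $j$, whose size lies in $[1,2)$.

Let $\phi_j$ be the total size of the first $j$ markers. Choose the marker sizes so that the following holds modulo $1$.

| Stage $j$ lies in | $\phi_j+\sigma\varepsilon j$ lies in | $\phi_j-\sigma\varepsilon j$ lies in |
|---|---|---|
| an odd epoch | $\{0,\ 1/3,\ 2/3\}$ | $[0,\ 1/3]$ |
| an even epoch | $\{1/6,\ 1/2,\ 5/6\}$ | $[1/2,\ 5/6]$ |

This is possible because the first condition leaves three equally spaced values of $\phi_j$ modulo $1$, and one of them meets the second. In each column, the two sets are at distance $1/6$ on the circle.

Arrival times equal reference start times, so the instance is saturated. The small trailer and the marker of stage $j$ carry freight for loading door $j$, whose deadline is $5$ after the midpoint of the stage. All trailers carry freight for one more loading door, with deadline $T$. Thus $|L|=4n^2+1$, and the reference has no violation.

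**A nearly efficient pair of epochs.** Suppose that a $1$-floater schedule has no violation above $\xi n$, where $\xi>0$ is a sufficiently small constant. Each small trailer and each marker is then unloaded within the third quarter of its own stage.

Let $\delta=\sigma\varepsilon$, and split the epochs into $n$ consecutive pairs. By Lemma 4, some pair $\Omega$ other than the last has less than $\delta$ inefficient time. The cut trailers arrive after $\Omega$. Every other trailer needs more than $\delta$ working time at any door. Hence a trailer unloaded inside $\Omega$ is at its home.

A stage has at most $\varepsilon$ lending time, all of it in the third quarter. A subinterval of $\Omega$ of length at most $n/2$ therefore has less than $2\varepsilon$ time that is not normal. In particular, every subinterval of length $2\varepsilon$ contains a normal time. A trailer at door 1 or 2 spends at most $3$ time units in $\Omega$, and it lasts at least $1$ if it lies inside $\Omega$. All times used below are far enough from the ends of $\Omega$ for the trailers concerned to lie inside it.

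**Switches.** Call a trailer at door 1 or 2 *short-handed* if it has fewer than $\mu$ regular workers. There are $2\mu-1$ regular workers and one floater. At a normal time, exactly one of the two current trailers is therefore short-handed. A lending door always holds a short-handed trailer.

A *switch* is the completion time of a trailer at door 1 whose successor has the opposite status. Its *index* is the number of markers completed by then. A switch of index $j$ lies in stage $j$ or $j+1$.

There are normal times within $2\varepsilon$ before and after a switch, and the trailers at door 2 at those two times have opposite status. Hence door 2 completes a trailer within $2\varepsilon$ of every switch.

By Lemma 4, door 1 lends for time at least $\varepsilon n/2$ in the first half of each epoch of $\Omega$. Door 2 does the same in the second half. A stage has at most $\varepsilon$ lending time, so both doors lend outside the first two and last two stages of the epoch. When door 1 lends, its trailer is short-handed. When door 2 lends, its trailer is short-handed and contains a normal time, at which the trailer at door 1 is not short-handed.

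Each epoch of $\Omega$ thus contains a switch whose index is one of its stages. Indices are nondecreasing in time. We can therefore choose consecutive switches $t<t'$ whose indices $j$ and $j'$ lie in the two different epochs.

**The contradiction.** Let $d_1$ and $d_2$ be the lending times of doors 1 and 2 in $[t,t']$. We write $\pm x$ for an error of absolute value at most $x$.

The interval contains at least $j'-j-2$ whole stages and meets at most $j'-j+2$ stages. At most $f(\mu)\delta\le\varepsilon$ work is done on small trailers at inefficient times. Hence
$$d_1+d_2=\varepsilon(j'-j)\pm3\varepsilon. \tag{2}$$

All trailers at door 1 between the two switches have the same status. If they are not short-handed, then $d_1=0$. If they are, no trailer at door 2 that lies within $[t,t']$ is short-handed, since it contains a normal time. At most two other trailers at door 2 overlap the interval, and each lends for at most $\varepsilon$. In either case,
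$$\min\{d_1,d_2\}\le2\varepsilon. \tag{3}$$

During $[t,t']$, door 1 processes size $t'-t-\sigma d_1\pm\delta$. This is the total size of the trailers it completes, so it equals $\phi_{j'}-\phi_j$ modulo $1$. Door 2 processes size $t'-t-\sigma d_2\pm\delta$. This is within $4\varepsilon$ of an integer, because door 2 completes a trailer near each switch. Subtracting, and using $2\delta<\varepsilon$, gives
$$\phi_{j'}-\phi_j\equiv\sigma(d_2-d_1)\pm5\varepsilon\pmod 1. \tag{4}$$

By (2) and (3), $d_2-d_1$ is within $7\varepsilon$ of either $\varepsilon(j'-j)$ or $-\varepsilon(j'-j)$. By (4), one of the two quantities in the table then differs by less than $9\varepsilon<1/6$ on the circle between $j$ and $j'$. This is impossible, since $j$ and $j'$ lie in epochs of opposite parity.

Some violation therefore exceeds $\xi n=\Omega(T^{1/3})$. □

### 8.9. Proof of Theorem 5

Distribute $\min\{Q,\mu|U|\}$ workers as evenly as possible over the doors, and keep them there. By concavity, the resulting total speed $F$ is the largest possible. Every door is staffed, so $F\ge|U|$.

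Release trailer $i$ at its reference completion time $C_i$. Whenever a door is free, start the waiting trailer that was released first.

Suppose that trailer $i$ starts at time $S_i'>C_i$. Let $t\le C_i$ be the earliest time such that all doors are busy throughout $[t,S_i')$. The work done in this interval belongs either to the at most $|U|$ trailers started before $t$, or to trailers released in $[t,C_i]$.

The reference completes the latter trailers in $[t,C_i]$, and it starts at most one of them per door before $t$. Their total workload is therefore at most $F(C_i-t)+|U|$. It follows that
$$F(S_i'-t)\le F(C_i-t)+2|U|,$$
so $S_i'\le C_i+2$. Unloading takes at most one more unit of time. □
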